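\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\newcommand{\avg}{\overline{\Delta}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{Short Proofs for Self-Organizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the flow games of Hegde, Massouli\'e and Viennot, each user of a social
network follows a limited number of contacts in order to collect the subjects
she cares about. Their two theorems describe settings in which selfish rewiring
ends in an efficient network. We give shorter proofs of both.

When everybody is interested in all $p$ subjects, dynamics converge and the
price of anarchy is at most $1+1/(\avg-2)$, where $\avg$ is the average budget
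of links. We obtain this bound from one tree and two deviations, without
determining the structure of stable or optimal networks. The argument needs only
positive budgets with $2<\avg\le p+1$, whereas the original theorem asks that
every budget be at least $3$ and less than $p$.

When interests are balls in a doubling metric, we keep the original assumptions
on geometry, budgets, filtering and preferences. A single induction then shows
that fair best-response dynamics deliver every subject of interest within
logarithmically many rounds, and that all equilibria are optimal. In both
settings, convergence follows from the same inequality.
\end{abstract}

\section{Introduction}

A member of a social network gets much of her news second hand, from contacts
who got it from their own contacts. She can attend to only a few sources, and
she picks them for her own benefit. Yet her choice also decides what reaches the
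people downstream from her. Does a network built in this way settle down, and
how well informed are its users when it does?

Hegde, Massouli\'e and Viennot~\cite{HMV} introduced \emph{flow games} to study
these questions, and answered them in two theorems. The first concerns users
with identical interests, and the second users whose interests have a
low-dimensional geometry. This paper proves both from scratch by simpler
arguments.

\subsection{Our results}

The larger simplification concerns identical interests. For $n\ge3$ users, $p$
subjects and budgets $3\le\Delta_u<p$ of average $\avg$, Theorem~1 of~\cite{HMV}
states that selfish dynamics converge, that each user then receives at least
$\frac{\avg-2}{\avg-1}(U^*-1)$ subjects, where $U^*$ is the most she could
receive in any network, and that the price of anarchy is at most $1+1/(\avg-2)$.

The original proof is structural. It finds the optimal welfare by a case
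analysis of strongly connected components. It shows that paths in an equilibrium
have return paths, unless they end at a user who receives everything. It bounds
by induction the size of a strongly connected graph without redundant arcs.
Finally, it distinguishes cases by the number of missing subjects.

None of these steps is needed. Take the best informed user at an equilibrium and
a tree that brings her subjects to her. If she misses a subject, nobody can have
two units of budget outside the tree: one could be spent on following her, and
the other on that subject. Summing the budgets shows that she is well informed.
A second deviation shows that everybody is within one subject of her. This
argument proves a little more than the original. It allows any positive budgets
with $2<\avg\le p+1$, and it replaces $U^*-1$ by $U^*$
(Theorem~\ref{th:hom}).

Theorem~2 of~\cite{HMV} treats interest sets that are balls in a doubling
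metric. It assumes covering, sparsity and smoothness conditions, logarithmic
budgets, expertise-filtering and nearest-subject priority, all recalled in
Section~\ref{sec:metric}. It states that dynamics converge, that equilibria are
optimal, and that fair best-response dynamics take logarithmically many rounds.
We prove the same statement (Theorem~\ref{th:metric}). Here we keep the original
choice of contacts and shorten the analysis of the game. In~\cite{HMV} this
analysis comprises an induction for the constructed network, a potential
function, a minimal counterexample for equilibria and an induction on rounds. We
use one induction and one inequality, which also gives convergence for identical
interests: a user who is hurt by a move remains at least as well off as the user
who made it.

\subsection{Related work}

Flow games belong to the family of network formation games with unilateral,
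one-way links studied by Bala and Goyal~\cite{BG}. We know of no proof of the two
theorems other than those in~\cite{HMV}. Three of our ingredients come from that
paper and are proved again here: the upper bound on $U^*$ (its Claim~1), the
exchange of a producer for a better informed user (used in its Lemma~1 and
Proposition~1), and the choice of contacts scale by scale (its Proposition~7).

The closest precedent for our tree argument is due to Laoutaris, Rajaraman,
Sundaram and Teng~\cite[Lemma~3]{LRST}. In a bounded-degree game with distance
costs, they take the shortest-path tree of a node of least cost and let another
node redirect a non-tree link to the root. They deduce that all nodes have
comparable costs. We apply a deviation of this kind to every user and sum over
users, which bounds the utility of the root itself. The resulting term $2(n-1)$
recalls the classical way of spanning a strongly connected graph by an in-tree
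and an out-tree~\cite{FJ}. In our count, the links that users \emph{could} make
to the root take the place of the out-tree, so no connectivity is required.

Convergence is proved in~\cite{HMV} with two lexicographic potentials, one for
each setting. Harks, Klimm and M\"ohring~\cite{HKM} study such arguments in
general. Our Lemma~\ref{lem:conv} is a form of this standard idea in which no
potential has to be written down.

\subsection{Organization of the paper}

Section~\ref{sec:model} recalls the definitions. Sections~\ref{sec:hom}
and~\ref{sec:metric} prove the two theorems, and Section~\ref{sec:conc} comments
on the hypotheses.

\section{Model}
\label{sec:model}

A flow game has a set $V$ of $n\ge1$ users and a set $P$ of $p\ge1$ subjects.
Each subject is identified with the node that produces it. User $u$ has an
interest set $S_u\subseteq P$ and an integer budget $\Delta_u$. Her strategy is
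a set of at most $\Delta_u$ links $(v,u)$ with $v\in V\cup P$; she then
\emph{follows} these nodes $v$. Thus no link enters a producer, and a link
$(u,u)$ is legal but useless. A \emph{configuration} $F$ consists of one
strategy per user, and we view it as a directed graph.

User $u$ \emph{receives} $s$ if some path leads from $s$ to $u$ through
intermediate users who are all interested in $s$. We write $R(u)$ for the set of
subjects she receives. Her utility is $U_u=U_u(F)=|R(u)\cap S_u|$.
Section~\ref{sec:metric} uses a variant of these two definitions.

In a \emph{move}, one user replaces her strategy. The move is \emph{selfish} if
her utility strictly increases, and is a \emph{best response} if, moreover, no
other strategy would give her more. An \emph{equilibrium} is a configuration
with no selfish move. Selfish dynamics \emph{converge} if there is no infinite
sequence of selfish moves, so that every maximal sequence ends in an
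equilibrium. A \emph{round} is a sequence of selfish moves in which each user,
at some point, either moves or has no selfish move available. Dynamics are
\emph{fair} if they split into finite rounds. The \emph{welfare} is
$\sum_uU_u$, and the \emph{price of anarchy} is the largest welfare of a
configuration divided by the smallest welfare of an equilibrium.

\section{Homogeneous interests}
\label{sec:hom}

In this section the game is \emph{homogeneous}: $S_u=P$ for all $u$. Hence $U_u$
is the number of producers with a path to $u$. We assume that all budgets are at
least $1$, and write $D=\sum_u\Delta_u=n\avg$ for their sum.

\subsection{Optimal Utility}

Fix a configuration and a user $z$. Let $A$ be the set of users with a path to
$z$, including $z$. For each node of $R(z)\cup(A\setminus\{z\})$, select the
first link of a shortest path from that node to $z$. We call the set $T$ of
selected links a \emph{delivery tree} of $z$. Each of its links leads one step
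closer to $z$, so $T$ alone carries all of $R(z)$ to $z$. Its size is
\begin{equation}
\label{eq:tree}
|T|=U_z+|A|-1 .
\end{equation}
Let $U^*$ be the largest utility of any user in any configuration.

\begin{claim}
\label{claim:opt}
$U^*\le\min(p,\,D-n+1)$.
\end{claim}

\begin{proof}
All links of $T$ enter users of $A$, and each of the other $n-|A|$ users has a
positive budget. So $|T|\le D-(n-|A|)$, and~\eqref{eq:tree} gives
$U_z\le D-n+1$. Clearly $U_z\le p$.
\end{proof}

\subsection{Price of Anarchy}

Fix an equilibrium, let $z$ be a user of largest utility, and put $M=U_z$. Each
of the next two lemmas tests the equilibrium against one kind of move.

\begin{lemma}
\label{lem:best}
$M\ge\min(p,\,D-2n+2)$.
\end{lemma}

\begin{proof}
Suppose that $M<p$, and pick a subject $y\notin R(z)$. Let $T$ be a delivery
tree of $z$, and let $t_v$ be the number of its links that enter user $v$.

Imagine that $v$ keeps only these $t_v$ links, follows $y$, and, if $v\ne z$,
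also follows $z$. The tree is intact, so $v$ now receives the $M+1>U_v$ subjects
of $R(z)\cup\{y\}$. At an equilibrium, this strategy must exceed her budget.
Therefore $\Delta_z\le t_z$, and $\Delta_v\le t_v+1$ for $v\ne z$. Summing and
using~\eqref{eq:tree},
\[
D\le |T|+n-1\le M+2(n-1).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:all}
Every user $v$ has $U_v\ge M-1$.
\end{lemma}

\begin{proof}
User $v$ receives some subject $x$, since otherwise she would gain by following
a producer. Let $(x,w)$ be the first link of a path from $x$ to $v$, so that
$U_v\ge U_w$. This link carries no subject other than $x$. If $w$ replaced it by
$(z,w)$, all of $R(z)\setminus\{x\}$ would still reach $z$, and hence $w$. As
this move is not selfish, $U_w\ge M-1$.
\end{proof}

\begin{proposition}
\label{prop:poa}
If $2<\avg\le p+1$, then at any equilibrium every user has utility at least
$cU^*$, where $c=\frac{\avg-2}{\avg-1}$.
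\end{proposition}

\begin{proof}
The hypothesis gives $0<c<1$ and $p-1\ge cp$. Also $D-2n=c(D-n)$. By the two
lemmas and Claim~\ref{claim:opt}, every user $v$ has
\[
U_v\ \ge\ \min(p-1,\,D-2n+1)\ \ge\ c\min(p,\,D-n+1)\ \ge\ cU^*.\qedhere
\]
\end{proof}

\subsection{Convergence of Dynamics}

The following criterion applies to any finite game. It will serve again in
Section~\ref{sec:metric}.

\begin{lemma}
\label{lem:conv}
Suppose that whenever a user $u$ moves from $F$ to $F'$,
\begin{equation}
\label{eq:floor}
U_v(F')\ \ge\ \min\bigl(U_v(F),\,U_u(F')\bigr)\qquad\text{for every user }v.
\end{equation}
Then selfish dynamics converge.
\end{lemma}

\begin{proof}
An infinite sequence of selfish moves would contain a cycle. Choose a move of
the cycle whose mover, say $w$, starts from the lowest utility, say $t$. Every
move of the cycle leaves its mover above $t$. By~\eqref{eq:floor}, a user who is
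above $t$ therefore stays above $t$. So once $w$ has made the chosen move, her
utility never returns to $t$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:homconv}
Homogeneous flow games satisfy~\eqref{eq:floor}.
\end{proposition}

\begin{proof}
The move changes only links that enter $u$. If $F$ has a path from $u$ to $v$,
that path survives, and $U_v(F')\ge U_u(F')$. Otherwise all paths to $v$ avoid
$u$ and survive, and $U_v(F')\ge U_v(F)$.
\end{proof}

No configuration has welfare above $nU^*$, so Propositions~\ref{prop:poa}
and~\ref{prop:homconv} and Lemma~\ref{lem:conv} prove the first theorem. Its
hypotheses hold in particular when $3\le\Delta_u<p$ for all $u$, so it contains
Theorem~1 of~\cite{HMV}.

\begin{theorem}
\label{th:hom}
Let a homogeneous flow game have $p$ subjects and positive budgets whose average
satisfies $2<\avg\le p+1$. Then selfish dynamics converge, every equilibrium
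gives every user utility at least $\frac{\avg-2}{\avg-1}\,U^*$, and the price of
anarchy is at most $1+\frac1{\avg-2}$.
\end{theorem}

\section{Structured interest sets}
\label{sec:metric}

In a \emph{metric flow game}, each user $u$ has a center $s_u$ and a radius
$R_u$, and a metric $d$ is given on $P'=P\cup\{s_u:u\in V\}$. Her interest set
is $S_u=B(s_u,R_u)\cap P$, where $B(s,R)$ is the closed ball in $P'$. We
abbreviate $d(s_u,s)$ to $d(u,s)$ and $d(s_u,s_v)$ to $d(u,v)$. Logarithms are in
base $2$.

\subsection{Sufficient conditions for optimal utility}

The geometric assumptions of~\cite{HMV} have parameters $\gamma$, $\delta$ and
$r>0$.
\begin{enumerate}
\item \emph{Doubling.} Every ball is covered by at most $\gamma$ balls of half
its radius.
\item \emph{Covering.} Every $s\in P$ has a user $v$ with $d(v,s)\le r\le R_v$.
\item \emph{Sparsity.} Every ball of radius $r$ contains at most $\delta$
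subjects.
\item \emph{Smoothness.} Whenever users $u,v$ have $d(u,v)<3R_u/2+r$, both
$R_v\ge R_u/2+r$ and $R_u\ge R_v/2+r$ hold.
\end{enumerate}
By covering, every point of $P'$ is within distance $r$ of some user's center.
Smoothness with $v=u$ gives $R_u\ge2r$.

Define the \emph{level} $\ell(u,s)$ as the least integer $i\ge1$ with
$d(u,s)\le2^ir$. For $s\in S_u$ it is at most $k_u=\ceil{\log(R_u/r)}$. The next
lemma provides the contacts through which $u$ will be able to collect $S_u$. It
is purely geometric, and it is the only place where we need the assumptions
again.

\begin{lemma}
\label{lem:relay}
Under assumptions 1--4, each user $u$ has a set $N_u\subseteq V\cup P$ of size
at most $\gamma\delta+\gamma^2\log(R_u/r)$ with the following property. For every
$s\in S_u\setminus N_u$, some user $v\in N_u$ has $s\in S_v$ and
$\ell(v,s)<\ell(u,s)$.
\end{lemma}

\begin{proof}
Put into $N_u$ the producers in $B(s_u,2r)$. By doubling and sparsity, there are
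at most $\gamma\delta$ of them. For each $i=2,\dots,k_u$, cover $B(s_u,2^ir)$ by
at most $\gamma^2$ balls of radius $2^{i-2}r$, and for each of these balls put
into $N_u$ a user within distance $r$ of its center. The size bound holds because
$k_u-1\le\log(R_u/r)$.

Let $s\in S_u\setminus N_u$ have level $i$, so that $2\le i\le k_u$. Put
$a=2^{i-2}r$. Then $r\le a$ and $2a<d(u,s)\le R_u$. By construction, some
$v\in N_u$ has $d(v,s)\le a+r\le 2a$, whence $\ell(v,s)<i$. Moreover
$d(u,v)\le R_u+a+r<3R_u/2+r$. Smoothness gives $R_v\ge R_u/2+r>a+r$, so
$s\in S_v$.
\end{proof}

\subsection{Sufficient conditions for stability}

The second theorem of~\cite{HMV} modifies the game in two ways.

With \emph{expertise-filtering}, a subject never travels towards a user who is
closer to it. Precisely, $u$ receives $s$ if there is an \emph{admissible} path
$s,u_1,\dots,u_m=u$, meaning that $s\in S_{u_i}$ and $d(u_i,s)\le d(u_{i+1},s)$
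for $1\le i<m$. An admissible walk is enough, since deleting its cycles preserves
these conditions.

With \emph{nearest-subject priority}, $u$ ranks configurations by the largest
ball around $s_u$, inside her ball of interest, whose subjects all reach her.
Equivalently, she ranks them by the distance to the nearest subject of interest
that she misses. Selfish moves and best responses depend only on this ranking,
so we analyze them with the utility
\[
U_u(F)=\min\{d(u,s): s\in S_u\setminus R(u)\},\qquad \min\emptyset=+\infty .
\]
Welfare is still measured as in~\cite{HMV}, by the radii of these balls. All we
need about it is that it is maximal when every user $u$ receives all of $S_u$.

\begin{proposition}
\label{prop:metconv}
Metric flow games with expertise-filtering and nearest-subject priority
satisfy~\eqref{eq:floor}.
\end{proposition}

\begin{proof}
Let $s\in S_v$ have $d(v,s)<\min(U_v(F),U_u(F'))$. We must show that $v$ receives
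$s$ in $F'$. She does so in $F$, along an admissible path. If this path avoids
$u$, it survives the move. Otherwise $s\in S_u$ and $d(u,s)\le d(v,s)<U_u(F')$.
So $s$ reaches $u$ in $F'$, and continues to $v$ along the rest of the old path.
\end{proof}

\begin{theorem}
\label{th:metric}
Let a metric flow game with expertise-filtering and nearest-subject priority
satisfy assumptions 1--4, and let $\Delta_u\ge\gamma\delta+\gamma^2\log(R_u/r)$
for every user $u$. Then selfish dynamics converge. At every equilibrium each
user $u$ receives all of $S_u$, so the price of anarchy is $1$. Fair dynamics
with best responses reach an equilibrium within $k=\ceil{\log(R_{\max}/r)}$
rounds, where $R_{\max}=\max_uR_u$.
\end{theorem}

\begin{proof}
Convergence follows from Proposition~\ref{prop:metconv} and
Lemma~\ref{lem:conv}.

Call $u$ \emph{$j$-complete} if she receives every $s\in S_u$ with
$\ell(u,s)\le j$. Every user is $0$-complete, and for $j\ge1$ the condition says
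that $U_u>2^jr$.

If all users are $(j-1)$-complete, then any user $u$ can become $j$-complete by
following $N_u$, which her budget allows. Indeed, let $s\in S_u\setminus N_u$
have level at most $j$, and take $v\in N_u$ from Lemma~\ref{lem:relay}. Being
$(j-1)$-complete, $v$ receives $s$ along an admissible path. Since
$d(v,s)<d(u,s)$, this path avoids $u$. It thus survives her move, and the link
$(v,u)$ extends it admissibly.

Now consider a round of best responses that starts with all users
$(j-1)$-complete. While they remain so, each move makes its mover $j$-complete.
By~\eqref{eq:floor}, such a move costs nobody her $(j-1)$-completeness or her
$j$-completeness. So all users are $(j-1)$-complete throughout the round. At some
point each user either plays a best response or cannot improve, and from that
point on she is $j$-complete. By induction, after $k$ rounds all users are
$k$-complete. Each then receives her whole interest set, and no selfish move
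remains.

Finally, at an equilibrium the empty sequence of moves is a round. Applying the
last paragraph to $k$ empty rounds shows that each user already receives her
whole interest set.
\end{proof}

\section{Concluding remarks}
\label{sec:conc}

Lemmas~\ref{lem:best} and~\ref{lem:all} and Claim~\ref{claim:opt} assume nothing
about $\avg$. They show that in any homogeneous game with positive budgets, every
user receives at least $U^*-n$ subjects at equilibrium. The condition $\avg>2$ is
needed only to turn this additive loss into a ratio. It cannot be dropped: when
all budgets equal $2$ and there are enough subjects, the doubly linked chain
of~\cite{HMV} gives a price of anarchy of $n/2$. Theorem~\ref{th:hom} shows that
the inefficiency of that example comes from its low average budget, and not from
the mere presence of users with budget $2$.

\end{document}
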